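# THE COST OF IMPROVING SQUARE-ROOT ERROR BOUNDS FOR STRONGLY CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and De Leone bound the error of an approximate solution of a strongly convex program by the square root of a Karush-Kuhn-Tucker residual. We determine, up to a logarithmic factor, how many products with the constraint matrix or its transpose are needed to do better. Our programs are quadratic, with identity Hessian, $m$ normalized linear constraints and a known, normalized Slater point. Consider primal-dual pairs within distance $\delta\le 1/100$ of an optimal pair, with multipliers measured in the 1-norm. If an error bound is valid for all pairs and overestimates the primal error of these pairs by at most $\eta\le 1$, then for large $\delta/\eta^2$ it needs $\Omega((\delta/\eta^2)^{1/3})$ products in the worst case over programs of all sizes, even with randomization. A deterministic procedure needs only $O((1+\delta/\eta^2)^{1/3}\ln^{4/3}(2m))$ products. Thus no fixed number of products gives a uniform bound of order above $1/2$. For explicit rational data, any bound of order above $1/2$ whose constant is polynomial in the input length is P-hard to evaluate, even for the least 2-norm solution of a linear program.

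AMS(MOS) Subject Classifications: 90C25, 90C20, 90C05, 90C60

Key Words: Error bounds, quadratic programs, least 2-norm solution, lower bounds, matrix-vector products

## 1. Introduction

This paper concerns the strongly convex program

$$\min_x\ f(x):=cx+\tfrac12 xx\quad\text{subject to}\quad Ax\ge b \tag{1.1}$$

where $A\in R^{m\times n}$. It is the quadratic perturbation through which the least 2-norm solution of a linear program is computed, with the perturbation parameter absorbed in $c$. We call (1.1) *normalized* if it comes with a point $\hat x$ such that

$$\|A_i\|_2\le 1\ \text{ for all } i,\qquad A\hat x\ge b+e,\qquad \|\hat x+c\|_2\le 4. \tag{1.2}$$

Let $\bar x$ be its solution and $U$ its set of optimal multipliers. The distance of a pair $(x,u)\in R^n\times R^m_+$ from optimality is

$$\delta(x,u):=\|x-\bar x\|_2+\min_{\bar u\in U}\|u-\bar u\|_1. \tag{1.3}$$

Mangasarian and De Leone [11] bound $\|x-\bar x\|_2$ by the square root of a Karush-Kuhn-Tucker (KKT) residual of $(x,u)$. Their constants can be computed from a Slater point, and the residual takes one product with $A$ and one with $A^T$. The drawback is that a pair at distance $\delta$ may receive a bound of size $\delta^{1/2}$. We ask whether another residual, or any other inexpensive computation, can remove this loss.

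Theorem 2.6 shows that it cannot. For $\delta\le 1/100$, every procedure that gives valid bounds for normalized programs from $N$ products must report at least

$$10^{-7}\,\delta^{1/2}N^{-3/2} \tag{1.4}$$

for some pair with $\delta(x,u)\le\delta$, in a program with $O(N)$ variables and constraints. A randomized procedure must do so with probability at least $3/5$. Hence a bound of order $\theta>1/2$, that is, one which never exceeds a constant times $\delta(x,u)^\theta$, requires $\Omega(\delta^{-(2\theta-1)/3})$ products as $\delta\downarrow0$ (Corollary 2.7). Theorem 3.3 matches this lower bound within a factor $O(\ln^{4/3}(2m))$. Both results count products only and allow unlimited exact computation between them.

Section 4 treats explicit rational data. There, evaluating a bound of order above $1/2$ with a polynomial constant is as hard as deciding a system of linear inequalities (Theorem 4.1). We also give limits on the results of [11] for linear programs (Theorem 4.2 and Example 4.4).

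Mangasarian and Shiau [12] showed that a square-root term is needed in their bound for monotone complementarity problems. Such examples concern one particular residual. Other residuals do give local Lipschitz bounds, as in Robinson [14] and Hager and Gowda [7], but with constants that (1.2) does not control. The bounds of Pang [13] use a projection on the feasible set, which for (1.1) is the problem itself. Closest to our question is the work of Demmel, Diament and Malajovich [4] on linear equations. Under technical assumptions, they show that estimating the norm of an inverse is as costly as testing whether a matrix product is zero. Our lower bound on products is unconditional and covers every way of forming the error bound.

For solving ball-simplex matrix games to accuracy $\eta$, the number of products is $\eta^{-2/3}$ up to logarithms, by Kornowski and Shamir [9] and Karmarkar, O'Carroll and Sidford [8]. Wu and Fang [17] give lower bounds for randomized methods. Our exponent of $\eta$ has the same origin, and the new feature is the dependence on $\delta$. Rescaling those results would suggest $(\delta/\eta)^{2/3}$ products. Up to logarithms, that many do suffice if $\delta(x,u)\le\delta$ may be taken on trust (Remark 3.4). A valid error bound needs $(\delta^{1/2}/\eta)^{2/3}$.

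Our notation follows [11]. The scalar product is written $xy$, the positive part of $x$ is $x_+$, the $i$th row of $A$ is $A_i$, and $e$ is a vector of ones. The orthogonal projector on a subspace $V$ is $\Pi_V$. The unit simplex is $\{z\mid z\ge0,\ ez=1\}$. A standard Gaussian matrix has independent $N(0,1)$ entries. Constants in $O(\cdot)$ are absolute.

## 2. Lower Bounds on the Cost of Error Bounds

We begin with the bound of [11] in the form that we shall use. Define

$$L(x,u):=f(x)+u(b-Ax),\qquad D(u):=\min_x L(x,u)=bu-\tfrac12\|A^Tu-c\|_2^2,$$

$$F(x,u):=f(x)-D(u)+8\|(b-Ax)_+\|_\infty .$$

**2.1 Lemma** (Square-root bound, after [11]) Let (1.1) be normalized. Then $\|\bar u\|_1\le 8$ for all $\bar u\in U$, and for all $(x,u)\in R^n\times R^m_+$

$$\|x-\bar x\|_2\le (2F(x,u))^{1/2}. \tag{2.1}$$

**Proof** For $\bar u\in U$ the KKT conditions give

$$L(x,\bar u)=f(\bar x)+\tfrac12\|x-\bar x\|_2^2 . \tag{2.2}$$

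At $x=\hat x$ this yields $e\bar u\le f(\hat x)-f(\bar x)\le\frac12\|\hat x+c\|_2^2\le 8$. Hence $L(x,\bar u)\le f(x)+8\|(b-Ax)_+\|_\infty$. Since $D(u)\le f(\bar x)$, (2.1) follows from (2.2). ∎

If $\|b\|_\infty$, $\|c\|_2$ and $\delta(x,u)$ are at most 1, expansion about the nearest optimal pair gives $F(x,u)=O(\delta(x,u))$. Thus (2.1) has order $1/2$.

**2.2 Remark** In Theorem 2.2 of the report [11], the norms of the multipliers for $g(x)\le0$ and for $x\ge0$ are minimized separately. They should come from one optimal multiplier. For $f(x)=(x+1)^2/2$ and $g(x)=-x$ both minima vanish, so the stated bound is 0 at $(x,u)=(-1,0)$, although $\bar x=0$. Corollary 2.4 and Theorem 2.5 of [11] are not affected.

**2.3 Definition** (Valid procedure) An *input* is a normalized program together with a pair $(x,u)\in R^n\times R^m_+$. A *procedure* receives all of the input except $A$. It may form products $Ay$ or $A^Tw$ with arbitrary real vectors, chosen adaptively by measurable and possibly randomized rules, and it returns a number $E$. It is *valid* if on every input it returns $E\ge\|x-\bar x\|_2$ with probability at least $2/3$.

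The square root will come from the following construction. Let $B\in R^{l\times p}$ have rows of 2-norm at most $1/2$, let $\gamma,\tau\in(0,1/2]$, and let $\|d\|_\infty\le\gamma$. In the variables $x=(y,t,s)\in R^{p+2}$ consider

$$\min\ s+\tfrac12(yy+t^2+s^2)\quad\text{subject to}\quad By+(\tau t+s/2)e\ge d,\quad s\ge0. \tag{2.3}$$

This program is normalized with $\hat x=(0,0,3)$. We test it at

$$x^\circ:=(0,0,2\gamma),\qquad u^\circ:=(0,1+2\gamma), \tag{2.4}$$

where the last component of $u^\circ$ belongs to $s\ge0$. The point $x^\circ$ is feasible and $\nabla_xL(x^\circ,u^\circ)=0$. We call a pair with these two properties *primal-dual feasible*.

**2.4 Lemma** Let $\bar x=(\bar y,\bar t,\bar s)$ solve (2.3).

(a) Suppose that $\min\{\frac12yy\mid By\ge d\}$ has solution $y^\circ$ and an optimal multiplier $w^\circ$ with $ew^\circ\le2$. Then

$$\|x^\circ-\bar x\|_2\le2\gamma+\|y^\circ\|_2,\qquad \delta(x^\circ,u^\circ)\le4\gamma+2ew^\circ .$$

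(b) If $\bar s>0$, then $\bar t\ge2\tau$.

(c) If $z$ is in the unit simplex and $\|B^Tz\|_2\le\tau$, then $\|x^\circ-\bar x\|_2\ge\min\{2\tau,\ zd/(2\tau)\}$.

**Proof** With multipliers $(w,v)$, the stationarity conditions for (2.3) are

$$\bar y=B^Tw,\qquad \bar t=\tau\, ew,\qquad 1+\bar s=ew/2+v. \tag{2.5}$$

(a) The vector $w^\circ$ maximizes $\varphi(w):=dw-\frac12\|B^Tw\|_2^2$ on $R^l_+$. Let $w$ maximize $\varphi(w)-\frac12\tau^2(ew)^2$ on $R^l_+$. Comparing the two maxima gives $ew\le ew^\circ\le 2$. By optimality of $w$, the vector $BB^Tw+\tau^2(ew)e-d$ is nonnegative and orthogonal to $w$. Therefore

$$\bar x=(B^Tw,\ \tau\,ew,\ 0),\qquad \bar u=(w,\ 1-ew/2)$$

satisfy the KKT conditions of (2.3). Since $(y^\circ,0,0)$ is feasible,

$$\|\bar x\|_2\le\|y^\circ\|_2=\|B^Tw^\circ\|_2\le ew^\circ/2 .$$

Also $\|u^\circ-\bar u\|_1=2\gamma+3ew/2$. Both estimates follow.

(b) If $\bar s>0$ then $v=0$, and (2.5) gives $ew\ge2$ and $\bar t\ge2\tau$.

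(c) By (b) we may assume $\bar s=0$. Multiplying the constraints by $z$ gives

$$zd\le\tau\|\bar y\|_2+\tau\bar t\le2\tau\|x^\circ-\bar x\|_2 .\qquad ∎$$

Thus an inconsistency of size $\tau^2$ in $By\ge d$ moves the solution by $\tau$. It remains to hide such an inconsistency.

Let $P_0$ be the law of a standard Gaussian $p\times p$ matrix $G$. By Gram-Schmidt orthogonalization, $|\det G|$ is a product of independent chi variables with $1,\dots,p$ degrees of freedom. Hence for $a>-1$

$$\mathbb E_0|\det G|^a=\exp\sum_{j=1}^p\psi_j(a),\qquad \psi_j(a):=\ln\frac{2^{a/2}\,\Gamma((j+a)/2)}{\Gamma(j/2)}. \tag{2.6}$$

Let $P_a$ be the law whose density relative to $P_0$ is proportional to $|\det G|^a$. As $a\downarrow-1$ it concentrates near the singular matrices. The next lemma shows that products do not detect this. Its conditioning step adapts an idea of Braverman, Hazan, Simchowitz and Woodworth [2]. See [16] for related lower bounds on testing rank.

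**2.5 Lemma** Let $p=100N$ and $-1<a<0$. Let an adaptive, possibly randomized algorithm form at most $N$ products with $G$ or $G^T$. For any event determined by its run, the probabilities under $P_0$ and $P_a$ differ by at most $0.036$.

**Proof** By conditioning on its random choices we may assume that the algorithm is deterministic. We give it additional information, and we call all that it has been told the *record*. The record will determine subspaces $V$ and $Q$, initially $\{0\}$, with the following property under $P_0$:

$(*)$ The record determines $G\Pi_V$. Given the record, $G\Pi_{V^\perp}$ is distributed as $\Pi_{Q^\perp}H\Pi_{V^\perp}$ with $H$ standard Gaussian.

A product $Gy$ is already known if $y\in V$. Otherwise let $v$ be the unit vector along $\Pi_{V^\perp}y$. Reveal $Gv$ and add $v$ to $V$. The restrictions of $H$ to orthogonal subspaces are independent, so $(*)$ persists.

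A product $G^Tw$ is already known if $w\in Q$. Otherwise let $q$ be the unit vector along $\Pi_{Q^\perp}w$ and reveal $h:=\Pi_{V^\perp}G^Tq$, which determines the product. Put $Q':=Q+\operatorname{span}\{q\}$. Given $h$, the matrix $G\Pi_{V^\perp}$ is distributed as

$$qh^T+\Pi_{Q'^\perp}H\Pi_{V^\perp}.$$

Almost surely $h\ne0$. Reveal also $Gh$, add $h$ to $V$, and replace $Q$ by $Q'$. The term $qh^T$ vanishes on the new $V^\perp$, so $(*)$ persists.

Each product raises $\dim V$ by at most one. At the end we reveal further products $Gv$ until $\dim V=N$.

Let the columns of $V_1$, $V_2$ and $W$ be orthonormal bases of $V$, $V^\perp$ and $(GV)^\perp$, chosen from the record. Then

$$|\det G|=\det(V_1^TG^TGV_1)^{1/2}\,|\det(W^TGV_2)| .$$

By $(*)$, given the record, the columns of $W^TGV_2$ are independent centered Gaussian vectors with covariance $W^T\Pi_{Q^\perp}W$. So $|\det G|$ is conditionally distributed as $Z|\det G'|$, where $Z$ is a function of the record and $G'$ is standard Gaussian of order $p-N$. Almost surely $Z>0$, because $\det G\neq0$.

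It follows that the law of the record under $P_a$ has density $Z^a/\mathbb E_0Z^a$ relative to its law under $P_0$. It also follows from (2.6) that

$$\mathbb E_0Z^\alpha=\exp\sum_{j=p-N+1}^p\psi_j(\alpha)\quad\text{for all }\alpha>-1 .$$

The Hellinger affinity of the two laws of the record is therefore

$$\mathcal A:=\frac{\mathbb E_0Z^{a/2}}{(\mathbb E_0Z^a)^{1/2}}=\exp\sum_{j=p-N+1}^p\big(\psi_j(a/2)-\tfrac12\psi_j(a)\big).$$

For these $j$ and for $\alpha>-1$ we have $\psi_j(0)=0$ and

$$\psi_j''(\alpha)=\sum_{k\ge0}(j+\alpha+2k)^{-2}\le\frac1{2(j-3)}\le\frac1{194N}.$$

Each term in the exponent of $\mathcal A$ is thus at least $-a^2/(8\cdot194N)$, so $\mathcal A^2\ge\exp(-1/776)$. The total variation distance is at most $(1-\mathcal A^2)^{1/2}\le776^{-1/2}<0.036$. ∎

The two lemmas combine to give our main result.

**2.6 Theorem** (Lower bound for every valid procedure) Let $0<\delta\le1/100$, let $N\ge1$ be an integer, and put

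$$\tau:=10^{-7}\delta^{1/2}N^{-3/2}.$$

For every valid procedure there is an input with $n=100N+2$, $m=200N+1$ and a primal-dual feasible pair $(x,u)$ such that

$$\delta(x,u)\le\delta,\qquad \|x-\bar x\|_2\le5\delta^{1/2}\tau\le\tau/2, \tag{2.7}$$

and on which, with probability at least $3/5$, the procedure does not return a value $E<\tau$ within $N$ products.

**Proof** Put $p:=100N$ and $\gamma:=10^{-6}\delta p^{-5/2}$, so that $2\tau^2=\gamma/(50\sqrt p)$. For a $p\times p$ matrix $G$ consider (2.3) and (2.4) with

$$C:=\frac{G}{4\sqrt p},\qquad B:=\begin{pmatrix}C\\-C\end{pmatrix},\qquad d:=\gamma\begin{pmatrix}e\\-e\end{pmatrix}.$$

Only $A$ depends on $G$, and a product with $A$ or $A^T$ takes one product with $G$ or $G^T$.

The program is normalized if all rows of $G$ have 2-norm at most $2\sqrt p$. The determinant is homogeneous in each row. Hence under $P_a$, $-1<a\le0$, each $\|G_i\|_2^2$ is chi-square with $p+a$ degrees of freedom, and $\mathbb E_a\exp(\|G_i\|_2^2/4)\le2^{p/2}$. The row condition thus fails with probability at most $p\,2^{p/2}\exp(-p)<0.001$.

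Let $S$ be the event that the procedure returns $E<\tau$ within $N$ products.

*Under $P_a$ with $a$ near $-1$, the test point is inaccurate.* For fixed $\xi>0$ and $a<0$,

$$P_a(|\det G|\ge\xi)\le\xi^a/\mathbb E_0|\det G|^a .$$

By (2.6) this tends to 0 as $a\downarrow-1$. The least singular value of $G$ is at most $|\det G|^{1/p}$. We can therefore fix $a$ so that the least singular value of $C$ is at most $\tau$ with probability at least $0.999$.

Let $g$ be a corresponding unit left singular vector, with $ge\ge0$. The law $P_a$ is invariant under multiplication on the left by orthogonal matrices, so up to sign $g$ is uniform on the sphere. The scalar product of $e$ with a uniform unit vector has density at most $(2\pi)^{-1/2}$. Hence $ge\ge1/50$ except with probability at most $0.016$.

When these events and the row condition hold, the vector $z:=(g_+,(-g)_+)/\|g\|_1$ satisfies

$$\|B^Tz\|_2\le\|C^Tg\|_2\le\tau,\qquad zd=\gamma\,ge/\|g\|_1\ge\gamma/(50\sqrt p)=2\tau^2 .$$

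Lemma 2.4(c) then gives $\|x^\circ-\bar x\|_2\ge\tau$. Validity implies $P_a(S)\le1/3+0.02$, and Lemma 2.5 gives

$$P_0(S)<0.39. \tag{2.8}$$

*Under $P_0$, the test pair is accurate.* We use the estimate $P_0(\|G^{-1}\|_2\ge\xi)\le2.35\sqrt p/\xi$ of [15, Theorem 3.3]. Also, by rotation invariance, $\sqrt p/\|G^{-1}e\|_2$ is distributed as the distance from one row of $G$ to the span of the others, that is, as $|N(0,1)|$. So with probability at least $0.98$ the row condition holds and

$$\|G^{-1}\|_2\le300\sqrt p,\qquad\|G^{-1}e\|_2\le100\sqrt p. \tag{2.9}$$

For such $G$, the only solution of $By\ge d$ is $y^\circ=\gamma C^{-1}e$, and $\|y^\circ\|_2\le400p\gamma$. The positive and negative parts of $(C^T)^{-1}y^\circ$ form an optimal multiplier $w^\circ$ with

$$ew^\circ\le\sqrt p\,\|C^{-1}\|_2\|y^\circ\|_2\le480000\,p^{5/2}\gamma=0.48\,\delta .$$

Lemma 2.4(a) gives $\delta(x^\circ,u^\circ)\le\delta$ and $\|x^\circ-\bar x\|_2\le500p\gamma=5\delta^{1/2}\tau$, which is (2.7).

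By (2.8), for at least one $G$ satisfying the row condition and (2.9), the probability of $S$ is at most $0.39/0.98<2/5$. ∎

**2.7 Corollary** (Cost of a prescribed accuracy or order) Let $0<\delta\le1/100$ and $\eta>0$. Suppose that a valid procedure returns $E\le\|x-\bar x\|_2+\eta$ with probability at least $2/3$ on every input with $\delta(x,u)\le\delta$. If

$$N:=\lfloor10^{-5}(\delta/\eta^2)^{1/3}\rfloor\ge1,$$

then on some such input with $m,n=O(N)$ it uses more than $N$ products with probability at least $1/4$. In particular, this applies to a valid procedure that returns $E\le\Lambda\,\delta(x,u)^\theta$, where $\theta>1/2$, with

$$N=\lfloor10^{-5}\Lambda^{-2/3}\delta^{-(2\theta-1)/3}\rfloor .$$

**Proof** For this $N$ we have $\tau>2\eta$. On the input of Theorem 2.6 the procedure therefore returns $E<\tau$ with probability at least $2/3$. It does so within $N$ products with probability at most $2/5$, and $2/3-2/5>1/4$. For the last statement take $\eta=\Lambda\delta^\theta$. ∎

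## 3. An Error Bound of Nearly Optimal Cost

In this section we attain the count of Corollary 2.7 up to a logarithmic factor. We improve the given pair by solving the dual program in a small 1-norm ball about $u$, and then apply Lemma 2.1 to the improved pair.

The inner method uses entropy projections on level sets, as in Ben-Tal and Nemirovski [1], with averaging as in accelerated level methods [10]. The idea of gaining speed by retaining the part of the matrix already seen is due to Karmarkar, O'Carroll and Sidford [8]. We need a version for a quadratic over an arbitrary convex subset of the simplex, and we prove it directly. The first lemma uses the classical dyadic argument of Rademacher and Menshov.

**3.1 Lemma** Let $l\ge2$ and $1\le T\le l$. Let $Y_0\supset\dots\supset Y_T$ be nonempty closed convex subsets of the unit simplex in $R^l$, and let $z^t$ maximize $\mathcal H(z):=-\sum_iz_i\ln z_i$ on $Y_t$. Then

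$$\sum_{i=1}^l\Big(\sum_{t=1}^T(z_i^t-z_i^{t-1})^2\Big)^{1/2}\le10\ln^2l. \tag{3.1}$$

**Proof** Put $\phi_i^t:=(z_i^t)^{1/2}$. For $s<t$ we have $z^t\in Y_s$, and so

$$\|\phi^t-\phi^s\|_2^2\le\sum_iz_i^t\ln(z_i^t/z_i^s)\le\mathcal H(z^s)-\mathcal H(z^t).$$

The first inequality is the standard comparison of Hellinger distance and relative entropy. The second is Csiszár's inequality for the entropy projection on a convex set [3, Theorem 2.2]. Since $0\le\mathcal H\le\ln l$, the squared increments of $\phi^t$ along any increasing sequence of indices sum to at most $\ln l$.

Let $\phi_i^*:=\max_t\phi_i^t$. The binary expansion of $t$ splits $[0,t]$ into dyadic intervals of distinct lengths. Hence

$$\phi_i^*\le\phi_i^0+\sum_{j:\,2^j\le T}\Big(\sum_{k:\,1\le k\le T/2^j}\big(\phi_i^{k2^j}-\phi_i^{(k-1)2^j}\big)^2\Big)^{1/2},$$

and therefore $\|\phi^*\|_2\le1+(1+\log_2l)\sqrt{\ln l}$.

Finally, $|z_i^t-z_i^{t-1}|\le2\phi_i^*|\phi_i^t-\phi_i^{t-1}|$. By the Cauchy-Schwarz inequality, the left side of (3.1) is at most $2\|\phi^*\|_2\sqrt{\ln l}\le10\ln^2l$. ∎

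**3.2 Lemma** Let $l\ge 2$ and let $M\in R^{l\times n}$ have rows of 2-norm at most 1. Let $g\in R^l$, $\zeta\in(0,1]$ and a nonempty closed convex subset $Y$ of the unit simplex be given. Put $q(w):=\frac12\|M^Tw\|_2^2-gw$. Then $O(\zeta^{-1/3}\ln^{4/3}l)$ products with $M$ or $M^T$ suffice to find, deterministically, $w\in Y$ and $h\in R^n$ with

$$\tfrac12hh+\max_{z\in Y}z(g-Mh)+q(w)\le\zeta. \tag{3.2}$$

**Proof** We keep a subspace $V$ of the range of $M^T$, initially $\{0\}$, and the products of $M$ with an orthonormal basis of $V$. The convex function

$$q_V(w):=\tfrac12\|\Pi_VM^Tw\|_2^2-gw$$

is then known. It is at most $q$, and it does not decrease as $V$ grows. To *absorb* a point $z$ means to add $M^Tz$ to $V$, which takes at most two products.

We also keep a point $w\in Y$ with $M^Tw\in V$, and call $\sigma:=q(w)-\min_Yq_V$ the *gap*. Start with a maximizer $w$ of $gw$ on $Y$ and absorb it. Then $\sigma\le1/2$.

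While $\sigma>\zeta$, perform a *phase*. Fix $\sigma$ at its present value, put $\lambda:=q(w)-\sigma/2$, and do the following for $t=0,1,\dots$.

1. Let $Y_t:=\{z\in Y\mid q_V(z)\le\lambda\}$. If $Y_t$ is empty, end the phase.
2. Absorb the maximizer $z^t$ of $\mathcal H$ on $Y_t$. Replace $w$ by a minimizer of $q$ on the segment $[w,z^t]$, where $q$ is now known.
3. If $q(w)\le\lambda+\sigma/4$, end the phase.

Either ending leaves a gap of at most $3\sigma/4$.

Suppose that steps $0,\dots,T$, with $T\ge1$, do not end the phase. Let $\Delta_t$ be $q(w)-\lambda$ after step $t$, with $\Delta_{-1}:=\sigma/2$. Then $\sigma/4<\Delta_t\le\sigma/2$. With $w$ and $V$ as they are just before step $t$, put $r_t:=\|\Pi_{V^\perp}M^Tz^t\|_2$. For $\omega\in[0,1]$,

$$q((1-\omega)w+\omega z^t)=q_V((1-\omega)w+\omega z^t)+\tfrac12\omega^2r_t^2 .$$

Convexity of $q_V$ therefore gives

$$\Delta_t\le(1-\omega)\Delta_{t-1}+\tfrac12\omega^2r_t^2 .$$

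Taking $\omega=1$ shows that $r_t^2>\sigma/2\ge\Delta_{t-1}$. We may thus take $\omega=\Delta_{t-1}/r_t^2$, which gives $\Delta_{t-1}-\Delta_t\ge\sigma^2/(32r_t^2)$. The total decrease is at most $\sigma/4$, so

$$\sum_{t=1}^Tr_t^{-2}\le8/\sigma. \tag{3.3}$$

Let $h^t:=\Pi_{V^\perp}M^Tz^t/r_t$ be the unit vector added at step $t$. These vectors are orthonormal and lie in the range of $M^T$, so $T<l$. Since $z^{t-1}$ was absorbed earlier, $r_t=(z^t-z^{t-1})Mh^t$. Bessel's inequality gives $\sum_t(M_ih^t)^2\le1$ for each row. By the Cauchy-Schwarz inequality and Lemma 3.1,

$$\sum_{t=1}^Tr_t=\sum_i\sum_{t=1}^T(z_i^t-z_i^{t-1})M_ih^t\le10\ln^2l. \tag{3.4}$$

Hölder's inequality, (3.3) and (3.4) now yield

$$T^3\le\Big(\sum_t r_t\Big)^2\sum_t r_t^{-2}\le800\,\sigma^{-1}\ln^4l .$$

A phase thus takes $O(\sigma^{-1/3}\ln^{4/3}l)$ products. The gaps at the starts of the phases exceed $\zeta$ and decrease geometrically, which gives the stated total.

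When $\sigma\le\zeta$, let $w^*$ minimize $q_V$ on $Y$ and put $h:=\Pi_VM^Tw^*$. Since $\nabla q_V(w^*)=Mh-g$, the maximum in (3.2) is attained at $w^*$. The left side of (3.2) then equals $q(w)-q_V(w^*)=\sigma$. ∎

**3.3 Theorem** (Matching upper bound) There is a deterministic procedure that, for every input and every $\eta\in(0,1]$, stops with

$$\|x-\bar x\|_2\le E\le\|x-\bar x\|_2+\eta. \tag{3.5}$$

It receives no bound on $\delta(x,u)$. If $\delta(x,u)\le\delta\le1$, the number of products that it uses is

$$O\big((1+\delta/\eta^2)^{1/3}\ln^{4/3}(2m)\big).$$

**Proof** Compute $x^u:=A^Tu-c$ and $Ax^u$. For $\rho=\eta^2,2\eta^2,4\eta^2,\dots$ perform the following round. Put

$$\omega:=\min\{1,\rho/32\},\quad\zeta:=\frac{\omega\eta^2}{8\rho^2},\quad M:=\begin{pmatrix}A\\-A\end{pmatrix},\quad g:=\frac1\rho\begin{pmatrix}b-Ax^u\\Ax^u-b\end{pmatrix}.$$

For $z=(z',z'')$ in the unit simplex of $R^{2m}$ let $u(z):=u+\rho(z'-z'')$, and let $Y$ consist of those $z$ with $u(z)\ge0$. Then

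$$u(Y)=\{v\ge0\mid\|v-u\|_1\le\rho\}.$$

Obtain $w$ and $h$ from Lemma 3.2, and put $x':=x^u+\rho h$ and $u':=u(w)$. Evaluate $F(x',u')$ with two more products. If $F(x',u')\le\eta^2/8$, stop and return $E:=\|x-x'\|_2+\eta/2$.

On stopping, Lemma 2.1 gives $\|x'-\bar x\|_2\le\eta/2$, which proves (3.5).

We claim that the procedure stops in any round with $\rho\ge2\|u-\bar u\|_1$ for some $\bar u\in U$. Direct expansion gives

$$L(x',u(z))=D(u)+\rho^2\big(\tfrac12hh+z(g-Mh)\big),\qquad D(u')=D(u)-\rho^2q(w).$$

Thus (3.2) says that

$$L(x',v)-D(u')\le\rho^2\zeta\quad\text{for all }v\in u(Y). \tag{3.6}$$

Let $\tilde u$ be 8 times the coordinate vector of a constraint most violated by $x'$, or 0 if $x'$ is feasible. Put $v:=(1-\omega)\bar u+\omega\tilde u$. By Lemma 2.1, $\|v-\bar u\|_1\le16\omega\le\rho/2$, so $v\in u(Y)$. Since $L(x',\bar u)\ge f(\bar x)\ge D(u')$,

$$L(x',v)-D(u')\ge\omega\big(L(x',\tilde u)-D(u')\big)=\omega F(x',u').$$

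With (3.6) this gives $F(x',u')\le\rho^2\zeta/\omega=\eta^2/8$, as claimed.

If $\delta(x,u)\le\delta\le1$, every round has $\rho\le\max\{\eta^2,4\delta\}\le4$, and hence $\zeta=\eta^2/(256\rho)$. The costs $O((\rho/\eta^2)^{1/3}\ln^{4/3}(2m))$ of the rounds form a geometric series with the stated sum. ∎

**3.4 Remark** Suppose that $\delta(x,u)\le\delta$ is guaranteed in advance and that $\eta\le\delta$. Perform one round with $\rho=\delta$ and $\zeta=\eta^2/(8\delta^2)$, omitting the stopping test. Then (2.2) and (3.6), with $v$ the optimal multiplier nearest to $u$, give $\|x'-\bar x\|_2\le\eta/2$. So (3.5) is obtained from $O((\delta/\eta)^{2/3}\ln^{4/3}(2m))$ products. By Corollary 2.7, doing without the guarantee multiplies this count by $\delta^{-1/3}$, apart from constant and logarithmic factors.

## 4. Application to Least 2-Norm Solutions of Linear Programs

We now let the entries of $A$ be read directly, and we consider the linear program

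$$\min_x\ cx\quad\text{subject to}\quad Ax\ge b. \tag{4.1}$$

If the solution $\bar x$ of (1.1) solves (4.1), then it is the least 2-norm solution of (4.1), and we call the perturbation *exact*. We use the fact that deciding the solvability of an integer system of linear inequalities is P-hard under logarithmic-space reductions [5,6].

**4.1 Theorem** (Orders above $1/2$ are P-hard) Fix $\theta\in(1/2,1]$, $\kappa\in(0,1)$ and $\Lambda>0$. Consider rational inputs for which the perturbation is exact and $(x,u)$ is primal-dual feasible, and let $\ell$ denote the bit length of the input. Let $E$ be a function of these inputs such that $E\ge\|x-\bar x\|_2$ always, and

$$E\le\Lambda\,2^{\ell^\kappa}\delta(x,u)^\theta\quad\text{whenever }\delta(x,u)\le1 .$$

Then the solvability of an integer system of linear inequalities reduces in logarithmic space to comparing one value of $E$ with a rational number. Hence this comparison is P-hard, and it is not in the parallel class NC unless P = NC.

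**Proof** Let the system have bit length $k\ge2$. Divide it by a power of 2 to obtain $By\ge d^1$, with rows of 2-norm at most $1/2$ and $\|d^1\|_\infty\le1$. By Cramer's rule there is a power $K$ of 2, with $\log_2K$ a fixed polynomial in $k$, for which the following hold.

* If the system is solvable, its least 2-norm problem has an optimal multiplier $w$ with $ew\le K$. Indeed, one may choose $w$ supported on a set $J$ of linearly independent active rows, and then $w_J=(B_JB_J^T)^{-1}d^1_J$.
* If it is not solvable, some $z$ in the unit simplex has $B^Tz=0$ and $zd^1\ge1/K$. Indeed, by the Farkas lemma $zd^1$ is positive at a vertex of $\{z\ge0\mid ez=1,\ B^Tz=0\}$.

Form (2.3) and (2.4) with $\tau=2^{-j}$, $\gamma=\tau^2$ and $d=\tau^2d^1$, where $6K\tau^2\le1$. The point $(0,\tau,0)$ is feasible, so $\bar t\le\tau$, and Lemma 2.4(b) gives $\bar s=0$. The linear objective is $s\ge0$, so the perturbation is exact.

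If the system is not solvable, Lemma 2.4(c) gives $E\ge\tau/(2K)$. If it is solvable, Lemma 2.4(a) gives $\delta(x^\circ,u^\circ)\le6K\tau^2$. Then $E<\tau/(2K)$, provided that

$$(2\theta-1)j>\ell^\kappa+\log_2(12\Lambda K^2).$$

Here $\ell$ is at most $j$ times a fixed polynomial in $k$. Since $\kappa<1$, both conditions on $j$ hold when $j$ is a sufficiently high fixed power of $k$. The data consist of binary shifts of the original entries and sums of at most two powers of 2, so they can be written in logarithmic space. ∎

The reduction adds only two columns and one row, so it preserves sparsity.

For any solution $x^*$ of a linear program, Theorem 3.1 of [11] bounds the distance to the least 2-norm solution by $\|x^*\|_2$. Theorem 3.2 there improves this by solving a further linear program. The next result shows that any guaranteed improvement by a constant factor is P-hard, even if it is demanded only when the true distance is zero.

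**4.2 Theorem** (Improving the norm bound is P-hard) Fix $\beta\in(0,1)$. Given a rational linear program with optimal primal and dual solutions $x^*\neq0$ and $u^*$, it is P-hard to distinguish the case where $x^*$ is the least 2-norm solution from the case where its distance to that solution is at least $\beta\|x^*\|_2$.

**Proof** Take $B$, $d^1$ and $K$ as above, and a power $\tau$ of 2 with $\tau K\le1-\beta$. In the variables $(y,t)$ use the objective $c=0$ and the constraints

$$By\ge\tau(1-t)d^1,\qquad 0\le t\le1 .$$

Then $x^*=(0,1)$ and $u^*=0$ are optimal. If $By\ge d^1$ is not solvable, every feasible point has $t=1$, so $x^*$ has least 2-norm. Otherwise that system has a solution $y^\circ$ with $\|y^\circ\|_2\le K$, and $(\tau y^\circ,0)$ is feasible. The least 2-norm solution then has norm at most $1-\beta$, so its distance to $x^*$ is at least $\beta$. ∎

**4.3 Remark** The programs of [11] have the additional constraint $x\ge0$. To put (2.3) in that form, replace $y$ by $y'-y''$ in the constraints and $yy$ by $y'y'+y''y''$ in the objective, and require all variables to be nonnegative. The solution becomes $(\bar y_+,(-\bar y)_+,\bar t,\bar s)$. Its distance to the test point is unchanged, the old multipliers remain optimal, and the rows still have 2-norm at most 1. Theorems 2.6 and 4.1 therefore hold in that form, with (1.2) and (1.3) referring to the constraints $Ax\ge b$.

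We close with the iterative scheme of [11, Theorem 3.7]. It uses parameters $\varepsilon_{i+1}=\mu\varepsilon_i$ and residuals $r(\varepsilon_{i+1})\le\nu r(\varepsilon_i)$ with $\nu<\mu^{1/2}$, and it converges at the rate $(\nu/\mu^{1/2})^i$. Neither the condition nor the rate can be improved.

**4.4 Example** Consider $\min\,0\cdot x$ subject to $-x\ge-2$, $x\ge0$, whose least 2-norm solution is 0. In the notation of [11, Definition 3.6], take $u(\varepsilon_i)=0$ and $v(\varepsilon_i)=\varepsilon_ia_i$ with $a_i\in[0,2]$. Then $x(\varepsilon_i)=a_i$ and $r(\varepsilon_i)=\varepsilon_i^{1/2}a_i$. For $\nu\le\mu^{1/2}$, the choice $a_i=(\nu/\mu^{1/2})^i$ gives $r(\varepsilon_{i+1})=\nu r(\varepsilon_i)$. The stated rate is attained exactly, and for $\nu=\mu^{1/2}$ the iterates stay at distance 1 from the solution.
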